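# Online Placement of User-Anchored Applications: Tight Competitive Ratios for Every Depth of the Edge Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge application is often a chain of components that ends at the device of a particular user. Wang, Zafer and Leung place such chains online on a tree of $N$ computing nodes with competitive ratio $O(\log N)$ for the maximum node or link load. This ratio is optimal when an application can choose between branches of the tree. A chain that is anchored at its user and placed without cycles has no such choice, and we ask whether the logarithm is still necessary. The answer depends on the number of tiers. For permanent anchored chains with arbitrary placement costs and at most $2^{\sqrt{\log N}}$ resource types, the optimal competitive ratio on the worst tree of depth at most $h$ is $\Theta(\log N/\lg^{(h+1)}N)$. Here $\lg^{(j)}$ is the $j$-fold logarithm, truncated below at one, and the constants do not depend on $h$. The upper bound is attained by a deterministic polynomial-time algorithm that reads only the loads between the user and the core cloud. The lower bound holds for randomized algorithms with unlimited computation. Removing the anchor restores the $\Omega(\log N)$ bound at depth one, and allowing one unplaced junction node restores it at depth two.

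## I. Introduction

Edge computing systems are built in tiers. A core cloud serves regional sites, which serve smaller sites, and so on down to the users. Each arriving application must be divided among these tiers without knowledge of later arrivals.

Wang, Zafer and Leung [1] model the system as a rooted tree with $N$ nodes. They require placements to be *cycle-free*, meaning that successive components of an application never move back toward the root. Their objective is the maximum load on a node or link. For chains, and for tree applications whose junction nodes are placed in advance, they obtain competitive ratio $O(\log N)$.

This guarantee makes no use of the location of the user. We study what can be gained from it.

### A. Motivating Example

The running example of [1] is a face recognition chain with a database at one end and a camera stream at the other. The camera cannot be moved. A cycle-free placement of this chain therefore lies on the path from the core cloud to the camera, and the only decision is where to cut the chain along that path. We call a chain *anchored* if the placement of its last component is given.

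The algorithm of [1] can lose a logarithmic factor even on anchored chains. Take a star with $N$ nodes. At each leaf, release one task that costs $1$ on that leaf or $\varepsilon=N^{-1/2}$ on the root. For large $N$ the optimal maximum load is $1$. Given this value as its reference cost, the algorithm minimizes the increase of $\sum_r\alpha^{z_r}$, where $z_r$ is the load of resource $r$ and $\alpha>1$ is a constant. Since $\alpha^z(\alpha^\varepsilon-1)\le\alpha^z\varepsilon(\alpha-1)$, it chooses the root until the root's load reaches $\frac12\log_\alpha N$.

This particular loss could be avoided by making the root more expensive. The question is how much loss remains when all resources are priced as well as possible.

### B. Related Work

Azar, Naor and Rom [2] proved an $\Omega(\log N)$ lower bound for online assignment to $N$ machines. Aspnes et al. [3] matched it for unrelated machines and for routing, using exponential costs and doubling. Their method underlies [1]. Bansal et al. [4] obtained polylogarithmic ratios for mapping tree applications of bounded depth onto general networks. With $K$ resource types on unrelated machines, the optimal ratio is $\Theta(\log N+\log K)$; see Im et al. [5]. The lower bound of [2] lets a job choose between any two machines. An anchored chain cannot choose between two nodes in different branches.

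The closest earlier model is that of Bar-Noy, Freund and Naor [6]. A job arrives at a node of a tree and may be served there or at any ancestor. They give a $5$-competitive algorithm for permanent jobs that have the *same* cost on every eligible server and use no links. In the model of [1], a cost depends on both the component and the server, and links carry load.

Cohen et al. [7] also confine each service chain to the path from its access point to the root. They study periodic reoptimization with migration and resource augmentation, whereas our decisions are irrevocable.

For anchored chains with general costs, the best earlier bound that we know is $O(\log N)$, even on a star.

### C. Our Approach

An online algorithm must keep some capacity at each node in reserve for later arrivals. As a result, it passes more work to the upper tiers than the offline optimum does. The next tier faces this inflated demand and inflates it again. Both of our bounds track this inflation. We show that, at the load levels of interest, it is *exponentiated* at every tier. The root must absorb the final inflation, and inverting a tower of exponentials gives an iterated logarithm.

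At a single node, our adversary raises an offer geometrically until the algorithm declines it. This device is familiar from online knapsack problems [8]. Our contribution is a way to compose it across tiers.

Our algorithm takes exponential prices and doubling from [3] and the chain dynamic program from [1]. It adds large, infrequent price jumps whose size depends on the tier. The analysis is an induction over subtrees rather than a global potential argument.

### D. Main Results

Logarithms are to base two unless another base is shown. Let $\lg y=\max\{1,\log y\}$, and let $\lg^{(j)}$ be its $j$-fold iterate. All results concern permanent applications and cycle-free placements, with $K$ resource types per node.

1. For all $N\ge2$ and $h\ge1$, there is a tree with $N$ nodes and depth at most $h$ on which every randomized algorithm for anchored chains has ratio $\Omega(\log N/\lg^{(h+1)}N)$. This holds with $K=1$ and no link costs.
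2. On every such tree, a deterministic polynomial-time algorithm matches this bound when $K\le2^{\sqrt{\log N}}$. It also handles tree applications whose junction nodes and leaves are all placed in advance.
3. For anchored chains with fixed $h$ and $K$, we determine the trade-off between the load of the core cloud and the load of the other resources, up to constant factors.
4. The ratio is $\Omega(\log N)$ on a star if chains are not anchored. It is also $\Omega(\log N)$ at depth two if all application leaves are placed in advance but one junction node per application is not.

The first two results give the following worst-case ratios.

| Depth $h$ | Optimal competitive ratio |
|---|---|
| $1$ | $\Theta(\log N/\log\log N)$ |
| $2$ | $\Theta(\log N/\log\log\log N)$ |
| $3$ | $\Theta(\log N/\log\log\log\log N)$ |
| $\log^*N$ or more | $\Theta(\log N)$ |

Section II defines the model, and Section III treats a single chain. Section IV proves the lower bound. Section V gives the algorithm, whose main estimate is proved in the Appendix. Section VI contains the third and fourth results, and Section VII concludes.

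## II. Problem Formulation

### A. Definitions

**Physical Graph:** The physical graph is a rooted tree with $N$ nodes, known in advance. The root has depth $0$, and every node has depth at most $h$. We write $P(n)$ for the set of nodes on the path from the root to $n$, including both ends.

**Resources:** Each node $n$ owns a set $R_n$ of $\kappa=K+2$ resources. These are its $K$ computational resources, the link to its parent, and the dummy link $(n,n)$ that [1] uses for co-location costs. The parent link of the root is an unused placeholder.

**Application Graph:** An anchored chain has components $1,\dots,V$, an edge between each pair of consecutive components, and a physical node $u$ called its *anchor*.

**Mapping:** A placement maps component $V$ to $u$. For $v\ge2$, it maps component $v$ to the node hosting $v-1$ or to a descendant of that node. Each edge uses the physical path between its ends, or the dummy link if they coincide.

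**Costs:** As in [1], a component has an arbitrary cost in $[0,\infty]$ for each node and resource type, and an edge has such a cost for each link. Infinite costs forbid assignments. We assume that every chain has a placement of finite cost. Adding the costs on each resource gives the *load vector* $x$ of a placement. The key consequence of anchoring is that

$$x_r=0\quad\text{unless } r\in R_n \text{ for some } n\in P(u).\tag{1}$$

*Remark:* A junction node of a tree application is a component with at least two children. If all junction nodes and leaves have given placements, cutting at the junction nodes produces anchored chains that can be placed independently. We charge each junction node to one of these chains and give the others a fixed copy of zero cost. Our upper bounds therefore cover such trees.

### B. Objective Function

Chains $1,\dots,M$ arrive one at a time and must be placed irrevocably. If $x(i)$ is the load vector chosen for chain $i$, the objective is to minimize

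$$\max_r\sum_{i=1}^M x_r(i).$$

Let $J^*$ be the offline optimum under the same placement rules. An algorithm is *$C$-competitive* on a tree if its expected objective is at most $CJ^*$ for every fixed sequence.

We write $\mathrm{tow}_0(y)=y$ and $\mathrm{tow}_j(y)=2^{\mathrm{tow}_{j-1}(y)}$. Then $\mathrm{tow}_j(\lg^{(j)}y)\ge y$, with equality when $\lg^{(j)}y>1$.

## III. Basic Assignment Unit: One Anchored Chain

Call a placement *admissible* if $x_r\le1$ for all $r$. Given prices $w_r\ge0$, its price is $\langle w,x\rangle=\sum_rw_rx_r$. The following is the dynamic program of [1], restricted to the path of the anchor.

**Proposition 1 (Single Chain [1]).** *In time $O(V^2h^2(VK+h))$, one can find a cheapest admissible placement of an anchored chain or report that none exists. A placement minimizing $\max_rx_r$ can be found in the same time.*

*Proof.* A placement divides the chain into consecutive blocks that occupy distinct nodes of $P(u)$ in order of depth. Use the state $(v,n)$ to mean that a block on node $n$ ends with component $v$. A transition from $(v',n')$ to $(v,n)$ places components $v'+1,\dots,v$ on $n$ and routes the edge $(v',v'+1)$ from $n'$ to $n$. The first block has no incoming edge, and the final state is $(V,u)$.

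Each resource is loaded by at most one transition of a placement. Admissibility can thus be checked one transition at a time, and prices add. There are $O(V^2h^2)$ transitions, each evaluated in time $O(VK+h)$. For the second claim, allow all transitions and minimize their largest load instead of their total price. ∎

## IV. Lower Bound

We use only very simple chains, which we call *jobs*. A job has one movable component between two fixed ones, at the root and at the anchor. The fixed components and both edges have zero cost, and $K=1$. A job anchored at $u$ is therefore specified by one cost for each node of $P(u)$.

Fix a randomized algorithm and a number $C>0$. The probability that job $i$ is placed on a given node depends only on jobs $1,\dots,i$. Our adversary uses these probabilities and never sees the random choices themselves. It therefore produces a fixed sequence.

### A. Amplifiers

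Let $G$ be a connected subtree of the physical tree with top node $v$. A *strategy* on $G$ takes as input a positive number $c_a$ for each $a\in P(v)$. It releases finitely many jobs anchored in $G$. Each job has a *weight* $\omega>0$ and costs $\omega c_a$ on each $a\in P(v)$. A job is *exported* if it is placed on a node of $P(v)$.

We call $G$, together with its strategy, a *$\gamma$-amplifier* if the following hold for every input and every behavior of the algorithm.

- **Offline property.** One can designate jobs of total weight at most $1/\gamma$ for export and place all the others in $G-v$ with load at most $1$ per node.
- **Online property.** If the released jobs put expected load at most $C$ on every node of $G-v$, then the algorithm exports expected weight at least $1$.

The jobs designated for export may be placed anywhere in $P(v)$. A single node is a $1$-amplifier, whose strategy releases one job of weight $1$. A $\gamma$-amplifier is also a $\gamma'$-amplifier for every $0<\gamma'\le\gamma$.

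**Proposition 2 (Adding a Tier).** *Suppose there is a $\gamma$-amplifier with $g$ nodes. Let $k\ge2$ be an integer and let $T=\lfloor2C/\gamma\rfloor+1$. Then there is a $\frac{(k-1)\gamma}{3}$-amplifier whose depth is larger by one and which has at most $4k^{T-1}Tg$ nodes.*

*Proof.* Give a new top node $v$ exactly $\Delta=2k^{T-1}$ children. Make each child the common top node of $T$ otherwise disjoint copies of the given amplifier. The number of nodes is at most $1+\Delta Tg\le4k^{T-1}Tg$.

*Strategy.* Let $\eta_t=k^{t-T}$ for $t=1,\dots,T$. Process the children one at a time. In phase $t$ at child $u$, run the strategy of its $t$th copy with input

$$c'_u=\gamma,\qquad c'_a=\eta_tc_a\quad\text{for }a\in P(v).$$

A job of weight $\omega$ in this copy has weight $\eta_t\omega$ in the new strategy, so its costs on $P(v)$ have the required form.

Call the phase *accepted* if the algorithm places expected weight at least $1/2$ on $u$, measured in the weights of the copy. Leave $u$ after the first phase that is not accepted, or after phase $T$. Let $t(u)$ be the last phase run at $u$.

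Stop as soon as $\sum_u\eta_{t(u)}\ge2$, where the sum is over the processed children. Each term lies in $[k^{1-T},1]$. Hence $\Delta$ children suffice, and at the end

$$2\le\sum_u\eta_{t(u)}<3.\tag{2}$$

*Offline property.* Use the offline placement of every copy. Put the jobs exported by the copy of phase $t(u)$ on $u$. This gives $u$ load at most $\gamma\cdot(1/\gamma)=1$. Export the jobs exported by the earlier copies. By (2), their total new weight is at most

$$\frac1\gamma\sum_u\sum_{t<t(u)}\eta_t\le\frac1{(k-1)\gamma}\sum_u\eta_{t(u)}<\frac3{(k-1)\gamma}.$$

*Online property.* Suppose that every node other than $v$ in the new tree receives expected load at most $C$. An accepted phase adds at least $\gamma/2$ to the expected load of $u$, and $T\gamma/2>C$. Thus not all $T$ phases can be accepted, and phase $t(u)$ is not accepted.

By the online property of the copy, the algorithm places expected weight at least $1$ on $P(v)\cup\{u\}$ in that phase, in the weights of the copy. Less than $1/2$ goes to $u$, so more than $1/2$ goes to $P(v)$. In the new weights, the algorithm exports at least $\sum_u\eta_{t(u)}/2\ge1$. ∎

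A larger $\gamma$ means fewer phases. With fewer phases, the same number of children supports a much larger $k$. This is the source of the tower.

**Proposition 3 (Tower of Amplifiers).** *Let $\xi\ge2$ be an integer, and set $\tau_j=\mathrm{tow}_j(\xi)$ and $\gamma_j=2^j\tau_j/\xi$. For every $j\ge0$, there is a $\gamma_j$-amplifier of depth $j$ with at most $2^{2j+10C\xi}$ nodes.*

*Proof.* For $j=0$ use a single node. For $j\ge1$ apply Proposition 2 with $\gamma=\gamma_{j-1}$ and $k=4\tau_j$. This gives a $\gamma_j$-amplifier, because

$$\frac{k-1}3\ge\tau_j\ge\frac{2\tau_j}{\tau_{j-1}}=\frac{\gamma_j}{\gamma_{j-1}}.$$

We have $\log k=\tau_{j-1}+2$ and $\log T\le T-1\le2C/\gamma_{j-1}$. The logarithm of the number of nodes therefore grows by at most

$$2+(T-1)(\tau_{j-1}+3)\le2+\frac{2C}{\gamma_{j-1}}\cdot\frac{5\tau_{j-1}}2=2+\frac{5C\xi}{2^{j-1}}.$$

Summing over the $j$ steps proves the claim. ∎

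### B. Bound on the Competitive Ratio

**Proposition 4 (Lower Bound).** *For all $N\ge2$ and $h\ge1$, there is a tree with $N$ nodes and depth at most $h$ on which every randomized algorithm for jobs has competitive ratio at least*

$$\frac{\log N}{33\lg^{(h+1)}N}.$$

*Proof.* Let $\xi=\lceil\lg^{(h+1)}N\rceil+1$, so that $2\le\xi\le3\lg^{(h+1)}N$. Let $C=(\log N)/(11\xi)$. Then $\tau_h\ge\log N$, and hence $\gamma_h>C$.

Let $j\le h$ be the least index with $\gamma_j>C$. If $j\ge1$, then $j\le2^{j-1}\le\gamma_{j-1}\le C$. In all cases $2j\le C\xi$, so the $\gamma_j$-amplifier has at most $2^{11C\xi}=N$ nodes. Take it as the physical tree, and attach unused leaves to the root until there are $N$ nodes.

Run its strategy with input $\gamma_j$ at the root. The offline property gives $J^*\le1$. By the online property, either some other node has expected load above $C$, or the root has expected load at least $\gamma_j>C$. The expected maximum load therefore exceeds $C$. ∎

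The bound also transfers to familiar topologies.

**Corollary 1.** *The randomized competitive ratio for jobs is*

1. *$\Omega(\log N/\lg^{(2)}N)$ on every tree with $N\ge2$ nodes;*
2. *$\Omega(\log N/\lg^{(h+1)}N)$ on complete $d$-ary trees of fixed depth $h$, where $d\ge2$;*
3. *$\Omega(\log N)$ on complete binary trees.*

*Proof.* Suppose that $\varphi$ injects one rooted tree into another and maps ancestors to ancestors. A job anchored at $u$ can be replayed with anchor $\varphi(u)$, with the same costs on $\varphi(P(u))$ and infinite costs elsewhere. Lower bounds therefore pass from the first tree to the second.

A star with $N$ nodes maps into every tree with $N$ nodes, which proves the first claim. Every tree with $d$ nodes and depth at most $h$ maps into the complete $d$-ary tree of depth $h$. The latter has $N\le d^{h+1}$ nodes, which proves the second claim.

In our amplifiers, all internal nodes at a given depth have the same number $f\ge2$ of children. One such tier maps into $\lceil\log f\rceil\le2\log f$ levels of a binary tree. The product of these numbers $f$ is the number of leaves. Hence an amplifier with at most $2^{\lfloor m/2\rfloor}$ nodes maps into the complete binary tree of depth $m$. For the third claim, use the amplifier from Proposition 4 for this number of nodes, with $h$ large enough that the iterated logarithm equals one. ∎

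## V. Online Placement Algorithm

### A. Algorithm Design

The algorithm keeps an estimate $\hat J$ of $J^*$ and divides all costs by $\hat J$. Let $z_r$ be the resulting load on resource $r$ since the estimate last changed.

**Parameters:** Each depth $j\in\{1,\dots,h\}$ has a *jump factor* $\theta_j\ge1$, chosen later. Set $\theta_0=1$ and

$$\rho_{h+1}=1,\qquad\rho_j=5\theta_j\rho_{j+1},\qquad\lambda_j=\frac1{4\rho_{j+1}}\qquad(0\le j\le h).\tag{3}$$

The number $\rho_j$ will bound the inflation caused by depths $j,\dots,h$. Let $\mu_n=1$ for the root and $\mu_n=1/N$ for every other node.

**How to Price the Resources:** For a node $n$ at depth $j$ and a resource $r\in R_n$, define

$$S_n=\frac1\kappa\sum_{r'\in R_n}2^{\lambda_jz_{r'}},\qquad\ell_n=\lfloor\log S_n\rfloor,\qquad w_r=\frac{\mu_n}\kappa\,\theta_j^{\ell_n}\,2^{\lambda_jz_r}.\tag{4}$$

We call $\ell_n$ the *level* of $n$. Within a level, the total price of the resources of $n$ changes by less than a factor of two. When the level rises, all these prices jump by the factor $\theta_j$.

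*Why the Prices Jump:* Suppose that a node has been filled through a whole level at a nearly constant price. It has then taken more work than the optimum can put there, even allowing for inflation from below. This shows that the optimum pays a comparable amount at the ancestors of the node. The price can now be multiplied by $\theta_j$ while overshooting that amount by a factor of only $O(\theta_j)$. A price range of $N$ is thus crossed in about $\log N/\log(2\theta_j)$ levels.

**How to Place a Chain:** Algorithm 1 takes the cheapest admissible placement and checks it against the thresholds

$$\beta_0=4\rho_1(\log\kappa+3),\qquad\beta_j=4\rho_{j+1}\left(\log\kappa+2+\frac{\log(11\rho_1N)}{\log(2\theta_j)}\right)\quad(1\le j\le h).\tag{5}$$

> **Algorithm 1: Placement of one chain, given $\hat J$**
>
> 1. Divide the costs of the chain by $\hat J$.
> 2. Compute the prices (4) on the path from the root to the anchor.
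> 3. Find a cheapest admissible placement, with load vector $x$. If there is none, return FAIL.
> 4. If $z_r+x_r>\beta_j$ for a resource $r$ of some node at depth $j$, return FAIL.
> 5. Commit the placement and set $z\leftarrow z+x$.

**Proposition 5.** *Start Algorithm 1 with $z=0$ on a sequence of anchored chains whose offline optimum is at most $\hat J$. Then it never returns FAIL.*

*Proof.* See the Appendix. ∎

**How to Determine $\hat J$:** We use doubling, as in [1], [3].

> **Algorithm 2: Placement of a sequence of chains**
>
> 1. As long as arriving chains have placements of zero cost, use those placements.
> 2. For the first chain that has none, set $\hat J$ to the optimum of that chain alone, and set $z\leftarrow0$.
> 3. Pass this chain and every later chain to Algorithm 1. After each FAIL, set $\hat J\leftarrow2\hat J$ and $z\leftarrow0$, and try the same chain again. Earlier placements stay where they are.

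### B. Complexity and Competitive Ratio

We count arithmetic operations on reals, including exponentials and logarithms. By Proposition 1, a call to Algorithm 1 takes time $O(V^2h^2(VK+h))$, which does not depend on $N$. There is one call per chain and one more per doubling. The price of a resource depends only on the loads at its own node.

**Proposition 6 (Load at Each Tier).** *For any jump factors $\theta_j\ge1$ and any sequence of anchored chains, Algorithm 2 puts load at most $4\beta_jJ^*$ on each resource at depth $j$.*

*Proof.* The first estimate is at most $J^*$. Every subsequence has optimum at most $J^*$, so by Proposition 5 a failure implies $\hat J<J^*$. The last estimate is therefore at most $2J^*$, and all estimates sum to at most $4J^*$. While an estimate $\hat J$ is in use, a resource at depth $j$ receives load at most $\beta_j\hat J$. ∎

**Proposition 7 (Competitive Ratio).** *Let $\Lambda=\log(N\kappa)/\log\kappa$. On every tree with $N$ nodes and depth at most $h$, anchored chains can be placed deterministically in polynomial time with competitive ratio*

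$$O\!\left(\frac{\log(N\kappa)}{\lg^{(h)}\Lambda}\right).$$

*The implied constant is absolute.*

*Proof.* For an integer $\xi\ge1$, choose

$$\theta_j=2^{\xi\rho_{j+1}}\qquad\text{for }j=h,h-1,\dots,1.$$

Then $\rho_{j+1}/\log(2\theta_j)\le1/\xi$, so (5) gives

$$\max_j\beta_j\le4\rho_1(\log\kappa+3)+\frac{4\log(11\rho_1N)}\xi.\tag{6}$$

To bound $\rho_1$, put $y_j=\xi\rho_j$. Then $y_{h+1}=\xi$ and $y_j=5y_{j+1}2^{y_{j+1}}$ for $1\le j\le h$. Since $30y\le32^y$ for $y\ge1$, we have $6y_j\le2^{6y_{j+1}}$. Hence

$$\rho_1\le\frac{\mathrm{tow}_h(6\xi)}{6\xi}.\tag{7}$$

Suppose first that $\lg^{(h)}\Lambda\ge6$, and take $\xi=\lfloor\frac16\lg^{(h)}\Lambda\rfloor$. Then (7) gives $\rho_1\le\Lambda/(6\xi)$. Both terms of (6) are thus $O(\log(N\kappa)/\xi)$, and Proposition 6 gives the claim.

If $\lg^{(h)}\Lambda<6$, a ratio of $O(\log(N\kappa))$ suffices. The proofs of Propositions 5 and 6 use only the assignment of resources to tree nodes and property (1). For pricing purposes, we may therefore assign all $N\kappa$ resources to a single root. Then $\rho_1=1$, and the ratio is at most $16(\log(N\kappa)+3)$. ∎

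**Corollary 2 (Tight Ratio).** *Let $N\ge2$, $h\ge1$ and $K\le2^{\sqrt{\log N}}$. In the worst case over trees with $N$ nodes and depth at most $h$, the optimal deterministic and randomized competitive ratios for anchored chains are both*

$$\Theta\!\left(\frac{\log N}{\lg^{(h+1)}N}\right),$$

*with absolute constants.*

*Proof.* Proposition 4 gives the lower bound. For the upper bound, we have $\log\kappa\le3\sqrt{\log N}$. It follows that $\log(N\kappa)\le4\log N$ and $\log N\le(3\Lambda)^2$.

For $c\ge2$ we have $\lg(cy)\le(1+\log c)\lg y\le c\lg y$. Hence $\lg^{(2)}N\le2\lg(3\Lambda)\le6\lg\Lambda$. By induction, $\lg^{(h+1)}N\le6\lg^{(h)}\Lambda$ for every $h\ge1$. Now apply Proposition 7. ∎

## VI. Discussion

**Are the Assumptions Needed?** Neither the anchor nor the given placement of junction nodes can be dropped.

**Proposition 8.** *Every randomized algorithm has ratio $\Omega(\log N)$ in each of the following settings:*

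1. *chains without anchors on a star;*
2. *tree applications with all leaves placed in advance and one unplaced junction node, on some tree of depth two.*

*Proof.* We use the tournament of [2]. Suppose that, for any two of $m$ resources, some application must add one unit to at least one of them and can be placed so as to load either one alone. Let $m$ be a power of two. Pair the resources and release one application per pair. From each pair, keep a resource whose expected load grew by at least $1/2$, and repeat. The last survivor has expected load at least $\frac12\log m$. Always loading the discarded resource shows that $J^*\le1$.

In the first setting, use a single component that may be placed on either of two leaves.

In the second, let the root $o$ have one child $s$, and let all other nodes be children of $s$. For two leaves $u$ and $u'$, release a junction node $v$ with branches $v,a,b$ and $v,a',b'$. Fix $b$ at $u$ and $b'$ at $u'$. Forbid $a$ and $a'$ on $s$, and forbid the edge $(v,a)$ on the link $(o,s)$. The edge $(a,b)$ costs $1$ on the link $(s,u)$, and the edge $(v,a')$ costs $1$ on the link $(s,u')$. All other costs are zero.

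The junction node must be placed on $o$ or $s$. If it is on $o$, then so is $a$, and the link $(s,u)$ receives one unit. Putting $a'$ on $o$ avoids any other load. If it is on $s$, then $a$ is on $u$ and $a'$ is on $u'$, and only the link $(s,u')$ is loaded. The tournament therefore applies to the leaf links. ∎

**Protecting the Core Cloud:** An operator may want a stronger guarantee for the core cloud than for other sites. The cost of such a guarantee is again an iterated logarithm.

**Corollary 3.** *Fix $h$ and $K$, and let $1\le Q\le\log N$. Consider anchored chains on trees with $N$ nodes and depth at most $h$. Algorithm 2 can keep the loads at the root within $O(Q)J^*$ and all other loads within $O(\log N/\lg^{(h)}Q)J^*$. Conversely, suppose that on all such trees an algorithm keeps the expected loads at the root within $QJ^*$ and all other expected loads within $CJ^*$. Then $C=\Omega(\log N/\lg^{(h)}Q)$ as $N\to\infty$.*

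*Proof.* For the first claim, take $\xi=\max\{1,\lfloor\frac16\lg^{(h)}Q\rfloor\}$ in the proof of Proposition 7. By (7), $\rho_1\le\max\{Q,\mathrm{tow}_h(6)\}/\xi$. Now apply (5), (6) and Proposition 6.

For the converse, let $y=\lceil\lg^{(h)}Q\rceil$ and use Proposition 3 with $\xi=2y$. Induction on $h\ge1$ gives $\mathrm{tow}_h(2y)\ge\mathrm{tow}_h(y)^2$. Therefore

$$\gamma_h\ge\mathrm{tow}_h(y)^2/y>\mathrm{tow}_h(y)\ge Q.$$

If this amplifier had at most $N$ nodes, running it as in Proposition 4 would contradict the guarantees of the algorithm. Hence $2h+20Cy>\log N$. ∎

In particular, for fixed $h$ and $K$, the core cloud can be kept within a constant factor of $J^*$ while every other resource retains the $O(\log N)$ guarantee of [1].

**Costs Proportional to Demands:** A natural special case in [1] defines each cost as demand divided by capacity. Proposition 4 holds in this case if $h+1$ resource types are available. Give each node at depth $j$ capacity $1$ in type $j$. In every other type, give it capacity exceeding the total demand that the adversary can release. A job then demands, in type $j$, its original cost at depth $j$.

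**Beyond Chains:** The competitive analysis uses only property (1). It applies to any request whose possible load vectors all lie on one path from the root, such as a tree application that serves a single user. The chain structure is needed only to find the cheapest admissible placement efficiently. Since the lower bound uses only jobs, Corollary 2 also determines the ratio for permanent jobs in the tree hierarchy of [6] when processing times are unrelated.

## VII. Conclusions

For permanent chains anchored at their users, with a moderate number of resource types, the optimal worst-case competitive ratio at depth $h$ is $\Theta(\log N/\lg^{(h+1)}N)$. Every hierarchy of fixed depth thus admits a ratio of $o(\log N)$, while about $\log^*N$ tiers are enough to make the full logarithm necessary. These results are asymptotic. We have not optimized the constants or evaluated the algorithm experimentally.

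Three questions remain open. We do not know the optimal ratio for each individual tree, although for constant $K$ it lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$. We do not know whether Proposition 7 is tight for all $K$. Nor do we know the ratio at larger depths when there is a single resource type and every cost is a demand divided by a capacity.

## Appendix: Proof of Proposition 5

Normalize so that $\hat J=1$. Fix offline load vectors $x^*(i)$ with $\sum_ix^*_r(i)\le1$ for every $r$. Each $x^*(i)$ is admissible, so Step 3 of Algorithm 1 never fails. We analyze the algorithm with Step 4 omitted and show that no load ever exceeds its threshold.

Let $w(i)$ be the prices just before chain $i$ is placed, and let $x(i)$ be the chosen load vector. Let $\ell_n(t)$ be the level of $n$ after $t$ chains. Prices and levels never decrease, and

$$\langle w(i),x(i)\rangle\le\langle w(i),x^*(i)\rangle.\tag{8}$$

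We say that chain $i$ *pays* $\sum_{r\in R_n}w_r(i)x_r(i)$ at node $n$.

**Step 1: The payment for one level.** Let $n$ have depth $j$. We claim that the level of $n$ rises by at most one per chain. We also claim that, by the time $n$ leaves level $\ell$, the total payment at $n$ is at least

$$3\rho_{j+1}\,\mu_n(2\theta_j)^\ell.\tag{9}$$

We use the inequality $2^y\le1+y$ for $0\le y\le1$. Since $\lambda_j\le1/4$ and placements are admissible, one chain multiplies $S_n$ by at most $5/4$. This proves the first claim. It also shows that $S_n\le\frac54\cdot2^\ell$ when level $\ell$ begins, including level $0$, where $S_n=1$. The chains that arrive during a completed level $\ell$ therefore increase $S_n$ by at least $\frac34\cdot2^\ell$ in total.

One such chain increases $S_n$ by

$$\frac1\kappa\sum_{r\in R_n}2^{\lambda_jz_r}\left(2^{\lambda_jx_r}-1\right)\le\frac{\lambda_j}\kappa\sum_{r\in R_n}2^{\lambda_jz_r}x_r=\frac{\lambda_j}{\mu_n\theta_j^\ell}\sum_{r\in R_n}w_rx_r.$$

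Summing over these chains and substituting $\lambda_j=1/(4\rho_{j+1})$ gives (9).

**Step 2: Induction over subtrees.** Let $I_n(t)$ be the set of chains $i\le t$ whose anchor is $n$ or a descendant of $n$. We evaluate their offline placements at the prices that the algorithm saw. Define

$$
\begin{aligned}
A_n(t)&=\sum_{i\in I_n(t)}\langle w(i),x^*(i)\rangle,\\
B_n(t)&=\sum_{i\in I_n(t)}\ \sum_{a\in P(n)\setminus\{n\}}\ \sum_{r\in R_a}w_r(i)x^*_r(i),\\
E_n(t)&=\sum_{i\in I_n(t)}\ \sum_{r\in R_n}w_r(i)x^*_r(i).
\end{aligned}
$$

Thus $A_n$ is the total price, $B_n$ is the part above $n$, and $E_n$ is the part at $n$. Let $m_n$ be the sum of $\mu_a$ over $n$ and its descendants, and set $D_n(t)=B_n(t)+m_n$. This quantity is nondecreasing in $t$.

We prove that, for every node $n$ at depth $j$ and every $t\ge1$,

$$\mu_n(2\theta_j)^{\ell_n(t)-1}\le D_n(t)\tag{10}$$

and

$$A_n(t)\le\rho_jD_n(t).\tag{11}$$

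Assume that (11) holds at all times for all children of $n$. For a leaf there is nothing to assume.

The set $I_n(t)$ is the disjoint union of the sets $I_c(t)$, over the children $c$ of $n$, and the chains anchored at $n$ itself. Let $F$ be the contribution of the latter chains to $A_n(t)$. By (1), all of $F$ is incurred on $P(n)$. The proper ancestors of each child are exactly $P(n)$, so

$$F+\sum_cB_c(t)=B_n(t)+E_n(t).$$

Using $\rho_{j+1}\ge1$ and $\sum_cm_c\le m_n$, we obtain

$$A_n(t)=F+\sum_cA_c(t)\le\rho_{j+1}\bigl(D_n(t)+E_n(t)\bigr).\tag{12}$$

Prices never decrease, and the offline solution puts load at most $1$ on each resource. By (4),

$$E_n(t)\le\sum_{r\in R_n}w_r(t)\le2\mu_n(2\theta_j)^{\ell_n(t-1)}.\tag{13}$$

We now prove (10). Let $\ell=\ell_n(t)$. If $\ell=0$, then (10) follows from $D_n(t)\ge\mu_n$. Otherwise, let $s\le t$ be the chain that raised the level of $n$ from $\ell-1$ to $\ell$, and write $U=\mu_n(2\theta_j)^{\ell-1}$.

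By (9), the first $s$ chains pay at least $3\rho_{j+1}U$ at $n$. By (1), only chains in $I_n(s)$ contribute to this payment. By (8), the payment is therefore at most $A_n(s)$. Since $\ell_n(s-1)=\ell-1$, inequalities (12) and (13) at time $s$ give

$$3\rho_{j+1}U\le A_n(s)\le\rho_{j+1}\bigl(D_n(s)+2U\bigr).$$

Hence $U\le D_n(s)\le D_n(t)$, which is (10).

Combining (13) with (10) gives

$$E_n(t)\le2\mu_n(2\theta_j)^{\ell_n(t)}\le4\theta_jD_n(t).$$

Then (12) yields $A_n(t)\le(1+4\theta_j)\rho_{j+1}D_n(t)\le\rho_jD_n(t)$. This is (11), and the induction is complete.

**Step 3: From levels to loads.** At the root $o$ we have $B_o(t)=0$, so $D_o(t)=m_o\le2$. Since $\mu_o=\theta_0=1$, inequality (10) gives $\ell_o(t)\le2$, and (11) gives $A_o(t)\le10\rho_1$.

For any other node $n$, we have $B_n(t)\le A_o(t)$ and $m_n\le1$. Hence $D_n(t)\le11\rho_1$. If $n$ has depth $j$, then (10) with $\mu_n=1/N$ gives

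$$\ell_n(t)\le1+\frac{\log(11\rho_1N)}{\log(2\theta_j)}.$$

Finally, every resource $r\in R_n$ at depth $j\ge0$ satisfies $2^{\lambda_jz_r}\le\kappa S_n<\kappa\,2^{\ell_n+1}$. Therefore

$$z_r<4\rho_{j+1}(\log\kappa+\ell_n+1)\le\beta_j$$

at all times, and Step 4 of Algorithm 1 never fails. ∎

## References

[1] S. Wang, M. Zafer, and K. K. Leung, "Online placement of multi-component applications in edge computing environments," *IEEE Access*, vol. 5, 2017. arXiv:1605.08023.

[2] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *Journal of Algorithms*, vol. 18, no. 2, 1995.

[3] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *Journal of the ACM*, vol. 44, no. 3, 1997.

[4] N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer, "Minimum congestion mapping in a cloud," in *Proc. ACM PODC*, 2011.

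[5] S. Im, N. Kell, J. Kulkarni, and D. Panigrahi, "Tight bounds for online vector scheduling," in *Proc. IEEE FOCS*, 2015. arXiv:1411.3887.

[6] A. Bar-Noy, A. Freund, and J. Naor, "On-line load balancing in a hierarchical server topology," *SIAM Journal on Computing*, vol. 31, no. 2, 2001.

[7] I. Cohen, C. F. Chiasserini, P. Giaccone, and G. Scalosub, "Dynamic service provisioning in the edge-cloud continuum with provable guarantees," arXiv:2202.08903, 2022.

[8] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *Proc. WINE*, 2008.
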